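# A short proof that sufficient matrices belong to L

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler, Cottle, and Verma proved that every sufficient matrix belongs to Eaves's class L. We derive this inclusion from the definitions by applying a theorem of the alternative to one linear system. The argument also gives the known extension to row sufficient matrices. It needs no auxiliary matrix classes, no pivoting, and no existence theorem for the linear complementarity problem.

## 1. Introduction

For $M \in \mathcal{R}^{n\times n}$ and $q \in \mathcal{R}^n$, the Linear Complementarity Problem (LCP) $(q,M)$ asks for a vector $x$ satisfying

$$x \geq 0, \qquad q+Mx \geq 0, \qquad x^T(q+Mx)=0.$$

We write $\mathrm{SOL}(q,M)$ for the set of such vectors. What can be said about this set depends largely on the class to which $M$ belongs; see [3].

Two classes concern us here. Eaves [6] introduced the class L and showed that, for its members, Lemke's algorithm either solves $(q,M)$ or demonstrates infeasibility. Cottle, Pang, and Venkateswaran [4] introduced the sufficient matrices, which coincide with the $\mathrm{P}_*$-matrices of interior point theory [10]. Adler, Cottle, and Verma [1] proved that $\mathrm{P}_* \subset \mathrm{L}$, and in [2] they extended the inclusion to all row sufficient matrices.

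The proof in [1] passes through ten intermediate statements. Besides Farkas's lemma, it uses two auxiliary classes, $\mathrm{T}_*$ and $\mathrm{R}_1$, the relation between degenerate complementary cones and unbounded solution sets, and the theorem of [4] that a feasible LCP with a row sufficient matrix is solvable.

Of these ingredients we keep only Farkas's lemma, in Motzkin's form. To a nonzero $z \in \mathrm{SOL}(0,M)$ we attach one linear system. Column sufficiency shows that the system has no solution, and row sufficiency shows that the resulting multipliers are what the definition of L requires. A standard observation lets row sufficiency serve in the first step as well.

Several parts of the argument have precedents. The reading of Eaves's condition in terms of supports goes back to Garcia [8], and it is combined with Farkas's lemma in [1, Section 3]. A large multiple of $z$ is used to force a sign reversal in the proof of [1, Theorem 4.1], and a similar perturbation motivates the characterization of sufficient matrices by E.-Nagy and Végh [5, Theorem 1.4].

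Our contribution is the treatment of the degenerate indices, those with $z_i=(Mz)_i=0$. On these we impose the equation $(Mx)_i=-x_i$. This equation forces $x_i(Mx)_i=-x_i^2$, and it reappears, with $M^T$ in place of $M$, in the alternative system. We claim no novelty for the inclusions themselves. We have not had access to the proof in [2], so our comparison of methods is with [1].

## 2. Notation and terminology

Throughout, $M$ is a real $n\times n$ matrix. The *support* of a vector $x$ is $\sigma(x)=\{i \mid x_i\neq 0\}$. For an index set $\alpha$, the symbols $x_\alpha$, $M_{\alpha\bullet}$, and $M_{\alpha\alpha}$ stand for the corresponding subvector, block of rows, and principal submatrix. A condition on an empty index set is vacuous.

**Definition 2.1.** *$M$ is* column sufficient, *written $M\in\mathrm{CSU}$, if every $x$ with $x_i(Mx)_i\leq 0$ for all $i$ has $x_i(Mx)_i=0$ for all $i$. It is* row sufficient, *written $M\in\mathrm{RSU}$, if $M^T\in\mathrm{CSU}$. The class of* sufficient *matrices is $\mathrm{P}_*=\mathrm{CSU}\cap\mathrm{RSU}$.*

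**Definition 2.2.** *$M\in\mathrm{E}_0$ if each nonzero $x\geq 0$ has an index $i$ with $x_i>0$ and $(Mx)_i\geq 0$.*

**Definition 2.3.** *$M\in\mathrm{E}_1$ if each nonzero $z\in\mathrm{SOL}(0,M)$ admits nonnegative diagonal matrices $\Gamma$ and $\Omega$ with $\Omega z\neq 0$ and $(\Gamma M+M^T\Omega)z=0$.*

**Definition 2.4.** $\mathrm{L}=\mathrm{E}_0\cap\mathrm{E}_1$.

## 3. Preliminary results

The only result we quote without proof is Motzkin's theorem of the alternative [9, Chapter 2].

**Lemma 3.1.** *Let $A$, $B$, $C$ be real matrices with $n$ columns, where $A$ has at least one row. If no $x$ satisfies*

$$Ax<0,\qquad Bx\leq 0,\qquad Cx=0,$$

*then there are vectors $a$, $b$, $c$ such that*

$$A^Ta+B^Tb+C^Tc=0,\qquad 0\neq a\geq 0,\qquad b\geq 0.$$

The next lemma is also known. It expresses the fact that row or column sufficient matrices have nonnegative principal minors [4], in a form due to Fiedler and Pták [7]. For sufficient matrices, only the first paragraph of its proof is needed.

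**Lemma 3.2.** *Let $M$ be column sufficient or row sufficient. Then each $u\neq 0$ has an index $i$ with $u_i\neq 0$ and $u_i(Mu)_i\geq 0$.*

*Proof.* Suppose instead that $u_i(Mu)_i<0$ for every $i$ in $\delta=\sigma(u)$. If $M\in\mathrm{CSU}$, this contradicts Definition 2.1.

If $M\in\mathrm{RSU}$, let $D$ be the diagonal matrix with entries $d_i=-(Mu)_i/u_i>0$ for $i\in\delta$. Then $(M_{\delta\delta}+D)u_\delta=0$, so the transpose of $M_{\delta\delta}+D$ is singular too. Hence some $v\neq 0$ with $\sigma(v)\subseteq\delta$ has $(M^Tv)_i=-d_iv_i$ for all $i\in\delta$. The products $v_i(M^Tv)_i$ are then nonpositive and not all zero, contrary to row sufficiency. □

## 4. The main results

**Theorem 4.1.** *Every row sufficient matrix, and in particular every sufficient matrix, belongs to* L.

*Proof.* Let $M\in\mathrm{RSU}$. Lemma 3.2, applied to nonnegative vectors, gives $M\in\mathrm{E}_0$.

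To prove $M\in\mathrm{E}_1$, take a nonzero $z\in\mathrm{SOL}(0,M)$. The vectors $z$ and $Mz$ are nonnegative and have disjoint supports $\alpha=\sigma(z)\neq\emptyset$ and $\beta=\sigma(Mz)$. Let $\gamma$ consist of the remaining indices, and consider the system

$$(Mx)_\alpha<0,\qquad x_\beta\leq 0,\qquad (Mx+x)_\gamma=0. \tag{4.1}$$

Suppose $x$ is a solution. Since $z$ vanishes outside $\alpha$ and $Mz$ vanishes outside $\beta$, the vector $u=x+\lambda z$ also solves (4.1). For large $\lambda$ we have, in addition, $u_\alpha>0$ and $(Mu)_\beta>0$. Thus $u\neq 0$, and $u_i(Mu)_i<0$ whenever $u_i\neq 0$. This contradicts Lemma 3.2, so (4.1) has no solution.

Apply Lemma 3.1 with $A=M_{\alpha\bullet}$, $B=I_{\beta\bullet}$, and $C=(M+I)_{\gamma\bullet}$. With vectors written in blocks indexed by $\alpha,\beta,\gamma$, its conclusion reads

$$y=(a,0,c),\qquad M^Ty=-(0,b,c),\qquad 0\neq a\geq 0,\qquad b\geq 0, \tag{4.2}$$

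where the first equation defines $y$. The product $y_i(M^Ty)_i$ equals $0$ on $\alpha\cup\beta$ and $-c_i^2$ on $\gamma$. Row sufficiency therefore forces $c=0$.

Finally, put $\Omega_{ii}=a_i/z_i$ for $i\in\alpha$ and $\Gamma_{ii}=b_i/(Mz)_i$ for $i\in\beta$, with all other entries zero. These are nonnegative diagonal matrices with $\Omega z=y\neq 0$ and $\Gamma Mz=-M^Ty$. Hence $(\Gamma M+M^T\Omega)z=0$, and $M\in\mathrm{E}_1$. □

*Remark.* Column sufficiency cannot replace row sufficiency in the step $c=0$. The matrix

$$M=\begin{bmatrix}1&0\\-1&0\end{bmatrix},$$

which appears in [1], is column sufficient. For $z=(0,1)$ we have $Mz=0$, $\alpha=\{2\}$, and $\gamma=\{1\}$. In the original order of coordinates, the vectors $y$ in (4.2) are the positive multiples of $(1,2)$, so $c\neq 0$. Indeed $M\notin\mathrm{E}_1$, because $\Omega z=(0,t)$ gives $(\Gamma M+M^T\Omega)z=(-t,0)$.

The inclusion $\mathrm{P}_*\subset\mathrm{L}$ is deduced in [1] from a boundedness theorem. We did not need that theorem, but it has independent interest and its proof can also be shortened. As in [1], we compare solutions for two nearby right-hand sides. Changing only one coordinate gives an explicit bound and avoids solution rays. Let $K(M)=\{q \mid \mathrm{SOL}(q,M)\neq\emptyset\}$.

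**Proposition 4.1.** *If $M\in\mathrm{CSU}$ and $q\in\operatorname{int}K(M)$, then $\mathrm{SOL}(q,M)$ is bounded.*

*Proof.* Fix an index $j$ and let $e_j$ be the $j$th unit vector. Choose $\varepsilon>0$ with $p=q-\varepsilon e_j\in K(M)$, and fix $v\in\mathrm{SOL}(p,M)$. Given $x\in\mathrm{SOL}(q,M)$, put $u=x-v$. By complementarity, for every $i$,

$$u_i(Mu+\varepsilon e_j)_i=-x_i(p+Mv)_i-v_i(q+Mx)_i\leq 0.$$

Thus $u_i(Mu)_i\leq 0$ for $i\neq j$, and $u_j(Mu)_j\leq-\varepsilon u_j$. Column sufficiency excludes $u_j>0$. Hence $0\leq x_j\leq v_j$ throughout $\mathrm{SOL}(q,M)$. □

*Remark.* Suppose also that $M\in\mathrm{Q}_0$, that is, $K(M)$ equals the cone $\{s-Mr \mid r\geq 0,\ s\geq 0\}$ of feasible right-hand sides. Proposition 4.1 then bounds $\mathrm{SOL}(q,M)$ for each $q$ interior to this cone. This is the inclusion $\mathrm{CSU}\cap\mathrm{Q}_0\subset\mathrm{R}_1$ of [1, Theorem 4.1].
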